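# The Sample Complexity of Opinion Formation Is a Spectral Trace, up to an Optimal Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner hands out data to the members of a social network. Each member fits a regression model and then compromises with her neighbors. How much data makes every final model accurate? Liu, Rajaraman, Sundaram, Vullikanti, Wasim and Xu reduced this question to a convex program. Their degree bounds on its value can be a factor of order $\sqrt n$ apart on $n$ agents.

We prove that on every weighted undirected network with Laplacian $\mathcal L$, the value lies between $T=\operatorname{tr}(I+\mathcal L)^{-2}$ and $(1+\frac12\ln n)T$. No function of the spectrum does better, even in the constant $\frac12$: two cospectral networks can differ in sample complexity by a factor $(\frac12-o(1))\ln n$. We also identify the leading constant of the sample complexity, find the best allocation rule based on individual degrees, and compute a $(1+\delta)$-optimal solution of the program in nearly linear time.

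## 1 Introduction

When evidence is expensive to distribute, it matters how far a community can stretch it. A person who listens to several well-informed neighbors may need little evidence of her own, because their errors partly cancel. Liu et al. (2025) quantified this effect in the opinion formation game of Friedkin and Johnsen (1990) and Bindel, Kleinberg, and Oren (2015), with regression models as opinions.

Their central theorem expresses the number of samples needed, up to constants, through an optimization problem. They evaluate that problem on several graph classes and bound it in general by degrees. However, a union of cliques and an expander of the same degree $d$ can differ in cost by a factor of order $d$. Which feature of a network, then, governs its sample complexity? We show that a single trace does so up to a logarithmic factor, and that the spectrum can say no more.

### 1.1 Problem formulation

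The model is that of Liu et al. The agents $[n]=\{1,\dots,n\}$ are the nodes of a simple graph $G$ with edge set $E$. Agent $i$ has neighborhood $N(i)$ and degree $d_i$. Edges carry influence factors $v_{ij}=v_{ji}\ge0$; the earlier proofs also rely on this symmetry. Influence is *uniform* if every edge has the same factor $\alpha>0$. We write $\mathcal L$ for the weighted Laplacian and $0=\lambda_1\le\dots\le\lambda_n$ for its eigenvalues.

Agent $i$ receives $m_i\ge k$ samples of a $k$-dimensional regression problem and computes the least squares estimate $\bar\theta_i$. She then chooses $\theta_i$ to minimize
$$\|\theta_i-\bar\theta_i\|^2+\sum_{j\in N(i)}v_{ij}\|\theta_i-\theta_j\|^2 .$$
The **total sample complexity** $TSC$ is the least $\sum_i m_i$ for which every equilibrium model has expected loss at most $\epsilon$. If an isolated agent needs $\widetilde M$ samples, the **network gain** is $\mu=n(\widetilde M-k)/(TSC-nk)$.

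Let $A=(a_{ij})=(I+\mathcal L)^{-1}$. Call $x\in\mathbb R_{>0}^n$ *feasible* if
$$F_i(x):=\sum_j \frac{a_{ij}^2}{x_j}\le1\qquad\text{for all } i. \tag{1}$$
Define
$$\Lambda=\min_{x\text{ feasible}}\sum_jx_j,\qquad T=\operatorname{tr}A^2=\sum_{r=1}^n\frac1{(1+\lambda_r)^2}.$$
Theorem 4 of Liu et al. states that $TSC=\Theta(k\Lambda/\epsilon+nk)$. For uniform influence, their Theorem 5 gives
$$\max\Big\{1,\sum_i\frac1{(1+\alpha d_i)^2}\Big\}\le\Lambda\le\sum_i\frac{1+\alpha}{1+\alpha d_i}. \tag{2}$$

### 1.2 Overview of results

**Spectral bounds on TSC.** Our main result, Theorem 6, is that $T\le\Lambda\le(1+\frac12\ln n)T$ on every network. The ratio $\Lambda/T$ is also at most logarithmic in the average weighted degree. Theorem 7 shows that the factor $\frac12\ln n$ is asymptotically optimal.

**Graph structure and network gain.** Liu et al. ask which degree-bounded families have near-optimal gain. For $d$-regular graphs, Corollary 8 answers this up to a factor $\log d$, which is tight for its criterion. Theorem 10 finds the smallest possible summand in the upper bound of (2) for every $\alpha\ge1$.

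**Sample distribution.** Giving agent $i$ a share proportional to $(A^2)_{ii}$ is optimal up to a factor $1+\ln n$ (Theorem 11). A $(1+\delta)$-optimal solution can be computed in nearly linear time (Theorem 12).

| | Liu et al. | This paper |
|---|---|---|
| Gap between the bounds on $\Lambda$, constant $\alpha$ | can be of order $\sqrt n$ | at most $1+\frac12\ln n$ |
| The same, $d$-regular with $d\le\sqrt n$ | $\Theta(d)$ | $O(\log d)$ |
| The same, general influence | studied empirically | at most $1+\frac12\ln n$ |
| Computing $\Lambda$ | dense cone program | factor $1+\delta$ in nearly linear time |

*Table 1: Comparison with the earlier bounds.*

### 1.3 Related Work and Comparisons

**Sample complexity of opinion formation.** The closest work is Liu et al. (2025), and I know of no later improvement of its bounds. Besides (2), it proves $\Lambda\le n\max_i(A^2)_{ii}$ and applies this to hypercubes and expanders. That bound loses a factor of order $n$ on a clique together with one isolated node. We reuse its error decomposition and its dual program.

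**Budget allocation in opinion dynamics.** Gaitonde, Kleinberg, and Tardos (2020) and Damonte, Como, and Fagnani (2022) spend a budget against adversarial perturbations. In our notation, their displacement objective is the largest eigenvalue of $A\operatorname{diag}(x)^{-1}A$. Constraint (1) concerns its largest diagonal entry.

**Origins of the techniques.** By Pietsch's domination theorem, $\sqrt\Lambda$ is the 2-summing norm of $A$ on $\ell_\infty^n$. The inequality $T\le\Lambda$ is therefore a case of the classical eigenvalue bound for that norm (see König 1986). Our contribution is the reverse inequality and its sharpness.

Lemma 2 is Frostman's maximum principle for the kernel $(a_{ij}^2)$. It also follows from known results on Hadamard powers of potentials (Dellacherie, Martínez, and San Martín 2009). Lemma 3 is in the spirit of the level-set inequalities of Maz'ya (2011). The cospectral network uses a basis of Soules (1983). The algorithm adapts the averaged multiplicative iteration of Cohen et al. (2019) and the sketching method of Spielman and Srivastava (2011).

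## 2 The Opinion Formation Game

**Lemma 1 (Equilibrium; Liu et al. 2025, Lemma 1).** *The unique Nash equilibrium is $\theta_i^{eq}=\sum_ja_{ij}\bar\theta_j$. The matrix $A$ is symmetric, positive definite and entrywise nonnegative, and its rows sum to one.*

Variances propagate through the matrix $Q=(a_{ij}^2)$. Its row sums $s_i=(A^2)_{ii}$ lie in $[1/n,1]$ and add up to $T$. The next lemma says that the noisiest equilibrium opinion belongs to an agent whose own initial opinion is noisy. Proofs are in the appendices.

**Lemma 2 (Maximum principle).** *For every nonzero $w\ge0$, the largest coordinate of $Qw$ is attained at some $i$ with $w_i>0$.*

This leads to the inequality behind our main theorem.

**Lemma 3 (Decay of sorted variances).** *Let $p$ be a probability vector, and let $u_{(1)}\ge\dots\ge u_{(n)}$ be the coordinates of $u=Qp$. Then*
$$\sum_{r=1}^n(2r-1)\,u_{(r)}\le T .$$

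## 3 Total Sample Complexity of Opinion Formation

Samples are independent pairs $(X,X^\top\theta^*+\eta)$ with $X\sim D$. Given $X$, the noise has mean zero and variance at most $\sigma^2$. The loss $L(\theta)$ is the supremum of $\mathbb E(X^\top(\theta-\theta^*))^2$ over such noise, with $X$ a fresh draw. We keep the small-ball assumption of Liu et al., which implies their non-degeneracy assumption.

**Assumption 1 (small-ball condition).** *The matrix $\Sigma=\mathbb EXX^\top$ exists and is invertible. There are $c_0\ge1$ and $\gamma_0\in(0,1]$ such that $\mathbb P(\operatorname{dist}(\Sigma^{-1/2}X,H)\le t)\le(c_0t)^{\gamma_0}$ for all linear hyperplanes $H$ and all $t>0$.*

### 3.1 Derivation of error bounds

Let $S_m$ be the empirical second moment matrix of $m$ copies of $\Sigma^{-1/2}X$. Put $\kappa=\mathbb E\|\Sigma^{-1/2}X\|^4/k^2\in[1,\infty]$.

**Theorem 4 (Mourtada 2022, Theorems 1, 3 and Corollaries 1, 4).** *With $m\ge k$ samples, least squares has loss*
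$$r(m)=\frac{\sigma^2}{m}\,\mathbb E\operatorname{tr}S_m^{-1}\ge\frac{\sigma^2k}{m-k+1}.$$
*There is $C\ge1$, depending only on $c_0,\gamma_0$, such that for $m\ge Ck$,*
$$\mathbb E\,\lambda_{\min}(S_m)^{-2}\le C^2\qquad\text{and}\qquad r(m)\le\frac{\sigma^2k}{m}\Big(1+\frac{C\kappa k}{m}\Big).$$

Some margin above $m=k$ is necessary, since centered Gaussian covariates give $r(k)=\infty$. For this reason we add $O(k)$ samples per agent, and we study the gain in the limit $\epsilon\to0$.

### 3.2 Total sample complexity

We first make the reduction to $\Lambda$ exact to leading order.

**Theorem 5 (Leading constant of TSC).** *For every network and every $\epsilon>0$,*
$$\frac{\sigma^2k}{\epsilon}\Lambda+n(k-1)\le TSC\le\min\Big\{\frac{C\sigma^2k}{\epsilon}\Lambda+2Cnk,\ \ \frac{\sigma^2k}{\epsilon}\Lambda+2C\kappa nk\Big\}.$$
*Any feasible $x$ yields an explicit allocation meeting the upper bound with $\sum_jx_j$ in place of $\Lambda$. As $\epsilon\to0$, even if $\kappa=\infty$, we have $TSC\sim\sigma^2k\Lambda/\epsilon$ and $\mu\to\mu_0:=n/\Lambda$.*

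The main theorem replaces $\Lambda$ by a closed form. Let $\bar v=\operatorname{tr}\mathcal L/n$ be the average weighted degree.

**Theorem 6 (Spectral bounds on TSC).** *For every network,*
$$T\le\Lambda\le T\cdot\min\Big\{1+\tfrac12\ln n,\ \ \ln\Big(1+\frac{2n}T\Big)\Big\}.$$
*Moreover, $n/T\le(1+\bar v)^2$ and $\Lambda\le\operatorname{tr}A$.*

For covariates with bounded $\kappa$, Theorems 5 and 6 give
$$\frac{\sigma^2k}{\epsilon}\,T+n(k-1)\ \le\ TSC\ \le\ \Big(1+\tfrac12\ln n\Big)\frac{\sigma^2k}{\epsilon}\,T+O(nk).$$
If $\bar v$ is bounded, then $TSC=\Theta(\sigma^2kT/\epsilon+nk)$, however uneven the degrees are.

Theorem 6 implies both sides of (2). Indeed, $T\ge\max\{1,\sum_ia_{ii}^2\}$, and Liu et al. show that $\frac1{1+\alpha d_i}\le a_{ii}\le\frac{1+\alpha}{1+\alpha+\alpha d_i}$.

One might hope to remove the logarithm, or to replace $T$ by a better function of the eigenvalues. Neither is possible.

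**Theorem 7 (Optimality of the logarithmic factor).** *Fix $\alpha>0$.*

1. *For every large $n$, some $n$-node graph with uniform influence $\alpha$ has $\Lambda/T\ge\frac12\ln n-O(\ln\ln n)$.*
2. *Every network has the same Laplacian spectrum as some weighted network with $\Lambda\le(1+\sqrt T)^2$.*
3. *The supremum of $\Lambda(G)/\Lambda(G')$ over cospectral weighted networks on $n$ nodes is $(\frac12+o(1))\ln n$.*

Thus, if a function $\Phi$ of the spectrum satisfies $\Phi\le\Lambda\le\rho_n\Phi$ on all $n$-node networks, then $\rho_n\ge(\frac12-o(1))\ln n$. By Theorem 5, the same limitation applies to $TSC$ for small $\epsilon$.

## 4 Network Effects on Total Sample Complexity

### 4.1 Uniform influence factors

Implicit constants in this subsection may depend on $\alpha$. A $d$-regular graph has gain $\mu_0\le(1+\alpha d)^2$. Theorem 6 describes when this is nearly attained.

**Corollary 8 (Regular networks with near-optimal gain).** *Consider a family of $d$-regular graphs with $d\ge2$.*

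1. *If $\mu_0=\Omega(d^2)$, then $T=O(n/d^2)$.*
2. *If $T=O(n/d^2)$, then $\mu_0=\Omega(d^2/\log d)$. For vertex-transitive graphs, $\mu_0=n/T$ exactly.*
3. *Some family with $d\to\infty$ has $T=O(n/d^2)$ and $\mu_0=O(d^2/\log d)$.*

The trace can also be estimated on irregular graphs. When neighborhoods overlap little, the lower bound in (2) is correct up to a logarithm, with no expansion hypothesis.

**Corollary 9 (Few common neighbors).** *Suppose that no node is isolated and that any two distinct nodes have at most $c$ common neighbors. Then*
$$\Omega\Big(\sum_id_i^{-2}\Big)\le\Lambda\le O\Big((c+1)\log(2+\bar v)\sum_id_i^{-2}\Big).$$

A planner may know only the degrees. In that case, for $\alpha\ge1$, she should treat every agent as a member of a clique.

**Theorem 10 (Optimal degree rule).** *Let*
$$f(d)=\frac{(1+\alpha)^2+\alpha^2d}{(1+\alpha(d+1))^2}.$$
*If $\alpha\ge1$, then $x_i=f(d_i)$ is feasible, so $\Lambda\le\sum_if(d_i)$. For every $\alpha>0$, the vector $x_i=2f(d_i)$ is feasible, and disjoint unions of cliques have $\Lambda=\sum_if(d_i)$.*

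So no summand smaller than $f$ is valid in (2). For large $d$ we have $f(d)\sim1/d$, while the earlier summand is asymptotic to $(1+1/\alpha)/d$.

### 4.2 General influence factors

The number $s_i$ is the variance of agent $i$'s equilibrium opinion when the initial opinions are independent with unit variance. It gives an explicit allocation for arbitrary weights.

**Theorem 11 (Explicit allocation).** *The vector $x_i=(1+\ln(s_{\max}/s_{\min}))\,s_i$ is feasible. Its total is at most $(1+\ln n)T\le(1+\ln n)\Lambda$.*

The remaining factor can be removed by computation, without ever forming the dense matrix $A$.

**Theorem 12 (Nearly linear time).** *For $\delta\in(0,1]$, a randomized algorithm returns, with probability at least $1-1/n$, a feasible $x$ with $\sum_ix_i\le(1+\delta)\Lambda$. It uses $(n+|E|)\,\delta^{-3}\operatorname{polylog}(n/\delta)$ arithmetic operations in expectation.*

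## 5 Discussion and future work

The Laplacian spectrum determines the sample complexity of opinion formation to within a factor of exactly $(\frac12+o(1))\ln n$, and the trace $T$ attains this accuracy. A formula with constant accuracy would have to use more than the eigenvalues, and I do not know one. The cospectral partner in Theorem 7 is weighted, so it remains open how far apart two unweighted cospectral graphs can be. Asymmetric influence, which our proofs do not cover, is another natural direction.

## References

- Achlioptas, D. 2003. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.* 66.
- Alon, N.; Roichman, Y. 1994. Random Cayley graphs and expanders. *Random Struct. Algorithms* 5.
- Bindel, D.; Kleinberg, J.; Oren, S. 2015. How bad is forming your own opinion? *Games Econ. Behav.* 92.
- Cohen, M. B.; Cousins, B.; Lee, Y. T.; Yang, X. 2019. A near-optimal algorithm for approximating the John ellipsoid. *COLT*.
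- Damonte, L.; Como, G.; Fagnani, F. 2022. Targeting interventions for displacement minimization in opinion dynamics. arXiv:2209.06481.
- Dellacherie, C.; Martínez, S.; San Martín, J. 2009. Hadamard functions of inverse M-matrices. *SIAM J. Matrix Anal. Appl.* 31.
- Friedkin, N. E.; Johnsen, E. C. 1990. Social influence and opinions. *J. Math. Sociol.* 15.
- Gaitonde, J.; Kleinberg, J.; Tardos, É. 2020. Adversarial perturbations of opinion dynamics in networks. *EC*.
- König, H. 1986. *Eigenvalue Distribution of Compact Operators*. Birkhäuser.
- Koutis, I.; Miller, G. L.; Peng, R. 2011. A nearly-$m\log n$ time solver for SDD linear systems. *FOCS*.
- Liu, H.; Rajaraman, R.; Sundaram, R.; Vullikanti, A.; Wasim, O.; Xu, H. 2025. Sample complexity of linear regression models for opinion formation in networks. *AAAI*. arXiv:2311.02349.
- Maz'ya, V. 2011. *Sobolev Spaces*, 2nd ed. Springer.
- Mourtada, J. 2022. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50. Numbering follows arXiv:1912.10754 (March 2020).
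- Soules, G. W. 1983. Constructing symmetric nonnegative matrices. *Linear Multilinear Algebra* 13.
- Spielman, D. A.; Srivastava, N. 2011. Graph sparsification by effective resistances. *SIAM J. Comput.* 40.

## A Missing proofs in Section 2

**Proof of Lemma 2.** Put $z_i=(a_{ij}\sqrt{w_j})_{j\in[n]}$, so that $(Qw)_i=\|z_i\|^2$. The largest of these norms is positive, because every $a_{jj}>0$. If $w_i=0$, the identity $(I+\mathcal L)A=I$ gives
$$\Big(1+\sum_{l\in N(i)}v_{il}\Big)z_i=\sum_{l\in N(i)}v_{il}z_l .$$
By the triangle inequality, $\|z_i\|<\max_l\|z_l\|$. ∎

**Proof of Lemma 3.** Let $Y_{ij}=\min\{u_i,u_j\}$. Let $w$ minimize $w^\top(Q-Y)w$ over probability vectors, and let $\gamma$ be the minimum.

Mass can be moved in either direction between two coordinates in the support of $w$. Hence $((Q-Y)w)_i$ is constant on that support. Averaging against $w$ shows that the constant is $\gamma$.

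By Lemma 2, some $i$ in the support maximizes $Qw$. For this $i$,
$$(Qw)_i\ge p^\top Qw=\sum_ju_jw_j\ge\sum_j\min\{u_i,u_j\}\,w_j=(Yw)_i .$$
Therefore $\gamma\ge0$. Evaluating the quadratic form at the uniform vector gives
$$T=\mathbf 1^\top Q\mathbf 1\ge\sum_{i,j}\min\{u_i,u_j\}=\sum_r(2r-1)u_{(r)}.\qquad∎$$

## B Missing proofs in Section 3

### B.1 Proof of Theorem 5

Given the covariates, the errors $\bar\theta_j-\theta^*$ are independent and centered. So, as in the proof of Theorem 3 of Liu et al.,
$$L(\theta_i^{eq})=\sum_{j:\,a_{ij}>0}a_{ij}^2\,r(m_j).$$
If all these losses are at most $\epsilon$, Theorem 4 shows that $x_j=\epsilon(m_j-k+1)/(\sigma^2k)$ is feasible. This gives the lower bound.

Conversely, let $x$ be feasible. It suffices to ensure $r(m_j)\le\epsilon/x_j$ for all $j$.

- For $m\ge Ck$, the moment bound gives $r(m)\le C\sigma^2k/m$. So $m_j=\lceil C\sigma^2kx_j/\epsilon+Ck\rceil$ works.
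- For $m>C\kappa k$, Theorem 4 gives $r(m)\le\sigma^2k/(m-C\kappa k)$. So $m_j=\lceil\sigma^2kx_j/\epsilon+C\kappa k\rceil$ works.

Finally, $S_m\to I$ almost surely, and the moment bound makes $\operatorname{tr}S_m^{-1}$ uniformly integrable for $m\ge Ck$. Thus $m\,r(m)\to\sigma^2k$. For any $\delta>0$, the choice $m_j=\lceil(1+\delta)\sigma^2kx_j/\epsilon\rceil$ therefore works once $\epsilon$ is small. This proves $TSC\sim\sigma^2k\Lambda/\epsilon$. The case $n=1$ gives $\widetilde M\sim\sigma^2k/\epsilon$, and so $\mu\to n/\Lambda$. ∎

### B.2 Proof of Theorem 6

**Lower bound.** For feasible $x$, the symmetry of $A$ gives
$$\sum_ix_i\ge\sum_ix_iF_i(x)=\frac12\sum_{i,j}a_{ij}^2\Big(\frac{x_i}{x_j}+\frac{x_j}{x_i}\Big)\ge T.$$

**Upper bound.** Lagrangian duality (Liu et al., Lemma 9) gives
$$\Lambda=\max_{y\ge0}\Big\{2\sum_j\sqrt{(Qy)_j}-\sum_jy_j\Big\}.$$
Write $y$ as a multiple of a probability vector $p$ and optimize the multiple. This yields
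$$\Lambda=\max_p\Big(\sum_j\sqrt{(Qp)_j}\Big)^2. \tag{3}$$
For $u=Qp$ we have $\sum_ju_j=\sum_ip_is_i\le1$. For any $b\ge0$, Cauchy–Schwarz and Lemma 3 give
$$\Big(\sum_r\sqrt{u_{(r)}}\Big)^2\le\sum_r(2r-1+b)u_{(r)}\cdot\sum_r\frac1{2r-1+b}\le(T+b)\sum_{r=1}^n\frac1{2r-1+b}.$$
By convexity, $\frac1{2r-1+b}\le\int_{r-1}^r\frac{dt}{2t+b}$.

- For $b=0$, apply this to the terms $r\ge2$. This gives $\Lambda\le T(1+\frac12\ln n)$.
- For $b=T$, apply it to all terms. This gives $\Lambda\le T\ln(1+2n/T)$.

**Remaining claims.** Jensen's inequality gives $T/n\ge(1+\bar v)^{-2}$. Lemma 2, applied to the $j$th unit vector, gives $a_{ij}\le a_{jj}$. Hence $x_j=a_{jj}$ satisfies $F_i(x)\le\sum_ja_{ij}=1$, and $\Lambda\le\operatorname{tr}A$. ∎

### B.3 A layered network

We attach many arms to one hub, with each arm widening toward the hub. The trace adds up the contributions of the different scales of an arm. In contrast, $\Lambda$ will be at least the square of a sum over these scales.

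**Construction.** Fix integers $t\ge2$ and $M\ge4t^4$. Put $K=t^2$ and $B=t^4$. Let $N_0=Mt$. For $\ell=at+b$ with $0\le a<t$ and $1\le b\le t$, let $N_\ell=M2^a$. Write $V_\ell=N_0+\dots+N_\ell$, so that $V_{at+b}=M2^a(t+b)$. Then
$$h:=\sum_{\ell=1}^K\frac{N_\ell}{V_\ell}=t\sum_{b=1}^t\frac1{t+b}=t\ln2+O(1).$$

Take $B$ disjoint arms, each with layers of sizes $N_0,\dots,N_{K-1}$. Add one hub of size $N_K$, which serves as layer $K$ of every arm. We call the layers and the hub *cells*. The number of nodes is between $BV_K/2$ and $BV_K=t^5M2^t$.

In each arm, join layers $\ell$ and $\ell+1$ by a simple biregular bipartite graph with
$$e_\ell=t^2\,V_\ell V_{\ell+1}/N_{\ell+1}$$
edges. Such a graph exists. Indeed, $V_\ell/N_\ell$, $V_\ell/N_{\ell+1}$ and $V_{\ell+1}/N_{\ell+1}$ are integers at most $2t$. So both required degrees are integers at most $4t^4\le M$, and the edges can be assigned cyclically.

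Inside each cell $Z$, place a connected graph, to be chosen later. Let $\gamma_Z$ be the second smallest eigenvalue of its unweighted Laplacian. All edges have influence $\alpha$.

**Lemma 13.** *With $c=1/(\alpha t^2)$, this network satisfies*
$$\Lambda\ge\frac{h^2}{\alpha^2(1+ch)^2},\qquad T\le1+\frac{2h+1}{\alpha^2}+\sum_Z\frac{|Z|}{\alpha^2\gamma_Z^2}.$$

*Proof.* By biregularity, the space $U$ of functions that are constant on each cell is invariant under $\mathcal L$. Put $C_\ell=\alpha e_\ell$, so that $1/C_\ell=c\,(1/V_\ell-1/V_{\ell+1})$.

Take a function in $U$ that vanishes on the hub, with values $g_0,\dots,g_{K-1}$ on one arm. On that arm, $\mathcal L$ acts as
$$(\mathcal L_0g)_\ell=\frac{C_\ell(g_\ell-g_{\ell+1})+C_{\ell-1}(g_\ell-g_{\ell-1})}{N_\ell},\qquad g_K=0,\quad C_{-1}=0 .$$
The equation $\mathcal L_0g=y$ telescopes to $C_\ell(g_\ell-g_{\ell+1})=\sum_{r\le\ell}N_ry_r$. Hence
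$$(\mathcal L_0^{-1})_{\ell r}=R_{\max\{\ell,r\}}N_r,\qquad R_\ell=c\,(1/V_\ell-1/V_K).$$

*Bound on $\Lambda$.* Let $S$ be the node set of one arm, without the hub. Let $g=\mathcal L_0^{-1}\mathbf 1$ on $S$ and $g=0$ elsewhere. Then $g_\ell-g_{\ell+1}=cN_{\ell+1}/V_{\ell+1}$, so $0\le g\le g_0=ch$.

We have $\mathcal Lg=1$ on $S$ and $\mathcal Lg\le0$ off $S$. Thus $(I+\mathcal L)g\le(1+ch)\mathbf 1_S$. Apply the nonnegative matrix $A$ and evaluate at a node $i$ of layer $0$. For any feasible $x$, Cauchy–Schwarz gives
$$\Big(\frac{ch}{1+ch}\Big)^2\le\Big(\sum_{j\in S}a_{ij}\Big)^2\le F_i(x)\sum_{j\in S}x_j\le\sum_{j\in S}x_j .$$
Now sum over the $B$ arms and use $Bc^2=\alpha^{-2}$.

*Bound on $T$.* The functions vanishing on the hub have codimension one in $U$. The compression of $\mathcal L$ to them consists of $B$ copies of $\mathcal L_0$. By Cauchy interlacing, $U$ contributes at most $1+B\operatorname{tr}\mathcal L_0^{-2}$ to $T$. With $V_{-1}=0$,
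$$\operatorname{tr}\mathcal L_0^{-2}=\sum_{\ell,r<K}N_\ell N_rR_{\max\{\ell,r\}}^2=\sum_{\ell<K}R_\ell^2\,(V_\ell^2-V_{\ell-1}^2)\le c^2(1+2h).$$

The space $U^\perp$ consists of the functions with mean zero on every cell. On it, the quadratic form of $\mathcal L$ dominates that of the operator multiplying cell $Z$ by $\alpha\gamma_Z$. By eigenvalue monotonicity, $U^\perp$ contributes at most $\sum_Z|Z|/(\alpha\gamma_Z)^2$. ∎

### B.4 Proof of Theorem 7

**(1)** Take the largest $t$ with $t^{11}2^t\le n$, and let $M=t^6$. Then $h=\ln n-O(\ln\ln n)$. Make every cell a clique, so that $\gamma_Z=|Z|$ and
$$\sum_Z|Z|/\gamma_Z^2\le(BK+1)/M\le2.$$
Put any unused nodes in a separate clique. This adds at most $1+\alpha^{-2}$ to $T$ and does not decrease $\Lambda$. Since $ch=O(1/t)$, Lemma 13 gives
$$\alpha^2\Lambda\ge h^2-O(h),\qquad\alpha^2T\le2h+O(1).$$
Hence $\Lambda/T\ge h/2-O(1)$.

**(2)** Let $P_r$ be the orthogonal projection that averages coordinates $r,\dots,n$ and fixes the others. These projections have nested ranges, and $P_r$ has rank $r$. Also, $I-P_r$ is the Laplacian of a weighted clique on $\{r,\dots,n\}$. Therefore
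$$\mathcal L'=\sum_{r<n}(\lambda_{r+1}-\lambda_r)(I-P_r)$$
is a weighted Laplacian with spectrum $\lambda_1,\dots,\lambda_n$.

Put $\nu_r=1/(1+\lambda_r)$ and $\nu_{n+1}=0$. Then $(I+\mathcal L')^{-1}=\sum_r(\nu_r-\nu_{r+1})P_r$. Its entries satisfy
$$a'_{ij}\le\nu_{j+1}\mathbf 1_{i=j}+\pi_j,\qquad\text{where }\ \pi_j=\sum_{r\le j}\frac{\nu_r-\nu_{r+1}}{n-r+1}\ \text{ and }\ \sum_j\pi_j=1 .$$
Let $\beta=\sqrt T$ and $x_j=(1+1/\beta)\nu_{j+1}^2+(1+\beta)\pi_j>0$. By Cauchy–Schwarz,
$$\frac{(a'_{ij})^2}{x_j}\le\frac{\beta\,\mathbf 1_{i=j}+\pi_j}{1+\beta}.$$
So $x$ is feasible. Its total is at most $(1+1/\beta)T+1+\beta=(1+\sqrt T)^2$.

**(3)** Theorem 6 bounds the ratio by $1+\frac12\ln n$. The graph in (1) has $\Lambda=\Omega(\ln^2n)$, so its trace $T$ tends to infinity by Theorem 6. Its partner from (2) therefore has $\Lambda\le(1+o(1))T$, which gives the matching lower bound. ∎

## C Missing proofs in Section 4.1

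### C.1 Proof of Corollary 8

Part 1 and the first claim of part 2 follow from Theorem 6 with $\bar v=\alpha d$. On a vertex-transitive graph all $s_i$ are equal. Then $x=s$ is feasible, and $\Lambda=T$.

For part 3, use the layered network with $t$ a large power of two, $M=t^42^t$ and $d=M/2$. Then $2td^2\le n\le4td^2$ and $\log d=\Theta(t)$.

All nodes of a cell have the same number of neighbors outside it, and this number is at most $4t^8\le d/2$. To make the network $d$-regular, each cell needs an internal regular graph of some degree $d'\in[d/2,d]$.

We use a random Cayley graph, following Alon and Roichman (1994). The cell size is a power of two between $2d$ and $4d^2$, so identify the cell with $\mathbb Z_2^a$. Choose $d'$ distinct nonzero generators uniformly at random. A nontrivial character has negative mean over the nonzero elements. By Hoeffding's inequality for sampling without replacement, its sum over the generators exceeds $d'/2$ with probability at most $e^{-d'/8}$. A union bound over the characters gives a choice with $\gamma_Z\ge d'/2\ge d/4$.

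Lemma 13 now yields $T=O(t+n/d^2)=O(n/d^2)$ and $\Lambda=\Omega(t^2)=\Omega(n\log d/d^2)$. ∎

### C.2 Proof of Corollary 9

The lower bound follows from (2). For the upper bound, let $P$ be the normalized adjacency matrix, with entries $(d_id_j)^{-1/2}$ on edges. Then
$$\operatorname{tr}P^4=\sum_{i,l}\frac1{d_id_l}\Big(\sum_{j\in N(i)\cap N(l)}\frac1{d_j}\Big)^2.$$
Put $Y=\sum_jd_j^{-2}\big(\sum_{i\in N(j)}d_i^{-1}\big)^2$. The terms with $i=l$ sum to $Y$. By Cauchy–Schwarz, the others sum to at most $cY$. By Cauchy–Schwarz and AM–GM,
$$Y\le\sum_j\sum_{i\in N(j)}\frac1{d_jd_i^2}\le\sum_j\sum_{i\in N(j)}\Big(\frac1{3d_j^3}+\frac2{3d_i^3}\Big)=\sum_id_i^{-2}.$$
So the number $R$ of eigenvalues of $P$ above $\frac12$ is at most $16(c+1)\sum_id_i^{-2}$.

On a subspace of codimension $R$, we have $y^\top\mathcal Ly\ge\frac\alpha2\sum_id_iy_i^2$. By Courant–Fischer, $\lambda_{R+r}$ is at least $\alpha/2$ times the $r$th smallest degree. Thus $T\le R+4\alpha^{-2}\sum_id_i^{-2}$, and Theorem 6 completes the proof. ∎

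### C.3 Proof of Theorem 10

Put $\Delta_j=1+\alpha(d_j+1)$ and $H_j=1+\alpha+\alpha\Delta_j=(1+\alpha)^2+\alpha^2d_j$. Then $f(d_j)=H_j/\Delta_j^2$.

Fix $i$, and let $g_j=a_{ij}$, a probability vector. Let $z_j\le1$ be the mass of $g$ on $N(j)\cup\{j\}$. The identity $(I+\mathcal L)A=I$ reads
$$\Delta_jg_j=\mathbf 1_{j=i}+\alpha z_j .$$
Consequently,
$$\frac{g_i^2}{f(d_i)}=\frac{(1+\alpha z_i)^2}{H_i}\le1,\qquad\frac{g_j^2}{f(d_j)}=g_jz_j\frac{\alpha\Delta_j}{H_j}\le g_jz_j\quad(j\ne i). \tag{4}$$
These terms sum to at most $2$, so $x_j=2f(d_j)$ is feasible.

Now let $\alpha\ge1$. We show that the terms sum to at most $1$. This is immediate if $d_i=0$, so assume $d_i\ge1$. Drop the subscript $i$ from $d,\Delta,H,z$, and put $y=1-z$. Let $\xi$ be the mean of $g$ on $N(i)$, so that $z=g_i+d\xi$. We split the sum into three parts.

*The agent herself.* Her term is $[(1+\alpha)^2-\alpha y(2+\alpha+\alpha z)]/H$.

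*Non-neighbors.* For these, $z_j\le1-g_i$. They contribute at most $y(1-g_i)$.

*Neighbors.* Let $\beta=(1+\alpha)/\alpha^2$ and $\phi(t)=t/(1+\beta t)$. Since $g_j\le\alpha/\Delta_j$, we have $\alpha\Delta_j/H_j\le1/(1+\beta g_j)$. By (4) and the concavity of $\phi$, the neighbors contribute at most $d\phi(\xi)$.

For $\xi_0=\alpha/\Delta$, direct calculation gives
$$1+\beta\xi_0=\frac H{\alpha\Delta},\qquad\phi(\xi_0)=\frac{\alpha^2}H,\qquad d(\xi_0-\xi)=\frac{y(1+\alpha d)}\Delta .$$
Hence
$$d\phi(\xi)=\frac{\alpha^2d}H-\frac{y\alpha(1+\alpha d)}{H(1+\beta\xi)}\le\frac{\alpha^2d-y\alpha(1+\alpha d)(1-\beta\xi)}H .$$

Adding the three parts gives $\sum_jg_j^2/f(d_j)\le1-y\Gamma/H$, where
$$\Gamma=\alpha-1+\alpha^2z+Hg_i-(1+\alpha)(d+1/\alpha)\xi .$$
Lemma 2 gives $\xi\le g_i$, so $(d+1/\alpha)\xi\le z$. Also, $Hg_i\ge\alpha\Delta g_i\ge\alpha\ge\alpha z$ and $\alpha^2z\ge z$. Therefore $\Gamma\ge0$, as required.

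Finally, the clique $K_{d+1}$ is vertex-transitive, so it has
$$\Lambda=T=1+\frac d{(1+\alpha(d+1))^2}=(d+1)f(d).$$
The value $\Lambda$ is additive over components. ∎

## D Missing proofs in Section 4.2

### D.1 Proof of Theorem 11

Fix $i$. For $t\ge s_{\min}$, let $\Psi(t)=\sum_{j:\,s_j\le t}a_{ij}^2$. Apply Lemma 2 to the indicator $w$ of $\{j:s_j\le t\}$. For some $l$ in this set, $\Psi(t)\le(Qw)_l\le s_l\le t$. Therefore
$$\sum_j\frac{a_{ij}^2}{s_j}=\frac{\Psi(s_{\max})}{s_{\max}}+\int_{s_{\min}}^{s_{\max}}\frac{\Psi(t)}{t^2}\,dt\le1+\ln\frac{s_{\max}}{s_{\min}} .$$
The bound on the total follows from $s_{\max}/s_{\min}\le n$ and Theorem 6. ∎

### D.2 Proof of Theorem 12

Assume $n\ge2$. Put $\eta=\delta/12$ and $R=\lceil\eta^{-1}\ln n\rceil$. An *estimate* of a positive vector is a vector within a factor $e^{\pm\eta}$ of it in every coordinate.

**Algorithm.** Start from the uniform probability vector $p^0$. For $t=0,\dots,R-1$:

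1. Compute an estimate $\tilde u$ of $Qp^t$, and set $x_j^t=\sqrt{\tilde u_j}\sum_l\sqrt{\tilde u_l}$.
2. Compute an estimate $\tilde F$ of $F(x^t)=Q\,(1/x^t_j)_j$.
3. Set $p_i^{t+1}=e^{-\eta}\,p_i^t\tilde F_i\big/\sum_lp_l^t\tilde F_l+(1-e^{-\eta})/n$.

Return $e^{5\eta}\hat x$, where $\hat x_j=\prod_t(x_j^t)^{1/R}$.

**Correctness.** By (3), $\sum_jx_j^t=(\sum_j\sqrt{\tilde u_j})^2\le e^\eta\Lambda$. By AM–GM, the output has total at most $e^{6\eta}\Lambda\le(1+\delta)\Lambda$.

For feasibility, note that
$$\sum_ip_i^tF_i(x^t)=\sum_j\frac{(Qp^t)_j}{x_j^t}\le e^\eta\sum_j\frac{\tilde u_j}{x_j^t}=e^\eta .$$
Hence $p_i^{t+1}\ge e^{-4\eta}p_i^tF_i(x^t)$. Since $p_i^0=1/n$ and $p_i^R\le1$, telescoping gives $\prod_tF_i(x^t)\le ne^{4\eta R}$. By Hölder's inequality,
$$F_i(\hat x)\le\prod_tF_i(x^t)^{1/R}\le e^{5\eta}.$$
So the output is feasible.

**Computing the estimates.** We must estimate $Qw$ for $2R$ positive vectors $w$. Throughout, $p_i^t\ge\eta/(2n)$, and so $(Qp^t)_j\in[\eta/(2n^2),1]$. Every such $w$ therefore has $\rho:=\max w/\min w\le\operatorname{poly}(n/\eta)$.

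Row $i$ of $A\operatorname{diag}(\sqrt w)$ has norm $\sqrt{(Qw)_i}$. Draw a fresh $n\times J$ matrix $\Pi$ with independent uniform entries $\pm J^{-1/2}$, where $J=O(\eta^{-2}\log(nR))$. By the Johnson–Lindenstrauss lemma (Achlioptas 2003), right multiplication by $\Pi$ preserves all $n$ row norms within a factor $e^{\pm\eta/4}$, except with probability $1/(2nR)$.

The product $A\operatorname{diag}(\sqrt w)\Pi$ requires $J$ linear solves in the symmetric diagonally dominant matrix $W=I+\mathcal L$. Given $b$ and $\zeta$, the solver of Koutis, Miller, and Peng (2011) returns $y$ with $\|y-Ab\|_W\le\zeta\|Ab\|_W$. Its expected time is $(n+|E|)\operatorname{polylog}(n)\log(1/\zeta)$.

Since $W\succeq I$, this guarantee implies $\|y-Ab\|_2\le\zeta\|b\|_2$. The Frobenius error in the product is thus at most $\zeta\sqrt{n\max w}$, while $(Qw)_i\ge\min w/n$. With $\zeta=\eta/(10n\sqrt\rho)$, the norm of row $i$ changes by at most $\frac\eta{10}\sqrt{(Qw)_i}$. The computed squared row norms therefore form an estimate of $Qw$.

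A union bound over the $2R$ estimates gives failure probability at most $1/n$. The $2RJ$ solves give the stated running time. ∎
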